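# Why Raw Scoring Rewards Noise: Short Proofs via Payoff Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teams that are paid for the measured impact of their launches are paid partly for sampling error. Kessler (2026) formalizes this in a principal-agent model of A/B testing. His central results are that, at the team's optimum under raw scoring, both the principal and a team facing posterior-mean scoring would gain by moving toward fewer, more precise tests of more ambitious ideas. We derive both results from one elementary lemma. After dividing each objective by the team's raw payoff, we can sign each derivative by inspection. We recover all four of Kessler's propositions under a weaker hypothesis, which allows the average idea to be harmful. The same lemma also turns his local comparison of scoring rules into a comparison of global optima.

## 1 Introduction

A firm that delegates A/B testing must decide how to credit the teams that run the tests. If credit equals the estimated impact of each launch, a lucky draw earns as much as a good idea. A team may then spread its budget over many imprecise tests of modest changes.

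Kessler (2026) studies this incentive in a Gaussian model where a product team trades off the number of its tests against the ambition of its ideas. Two of his four propositions carry the main conclusion and most of the analysis. Proposition 1 says that the experience owner would like to move the team away from its raw-scoring optimum, toward fewer and more ambitious tests. Proposition 4 says that posterior-mean scoring makes the team itself want to move that way.

His proofs, the only ones we know of, treat the two claims separately. Each expands a determinant of partial derivatives. The first expansion has five terms and is signed with two bounds on Mills' ratio from Gordon (1941). The second has three terms and is signed with two polynomial identities and the monotonicity of the inverse Mills ratio.

In this paper, we show that neither expansion is needed. We describe a test by the standard deviation $\nu$ of its raw score and by the amount $b$ by which $\nu$ exceeds the standard deviation of its posterior mean. At a raw-scoring optimum, a move toward fewer tests must raise $\nu$, since the team is indifferent to the move. It therefore lowers $b$. Each of the other two objectives, divided by the team's raw payoff, increases with $\nu$ and decreases with $b$. Both propositions follow. The monotonicity comes from a single lemma, proved by differentiating three functions of one variable.

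The argument also gives more. Kessler assumes a nonnegative prior mean, whereas we need only a nonnegative launch threshold. We also show that every posterior-mean optimum has strictly fewer tests and strictly greater ambition than every interior raw optimum.

Closest to our work is Kessler (2026), who builds on Ghosh and Taubinsky (2025). The model, the payoff formulas, and Propositions 1–4 for a nonnegative prior mean are his. Our proofs of Propositions 2 and 3 condense his arguments. What we add is the common proof of Propositions 1 and 4, the weaker hypothesis, and Proposition 5. Soumalias et al. (2026) and Liu et al. (2026) study related incentive problems in which the agent has private knowledge of feature quality. Azevedo et al. (2023) solve the Gaussian testing problem for a single decision maker.

Our tools are classical. The integration step in Lemma 2 is the standard proof of the monotone form of l'Hôpital's rule (Anderson et al., 2006; Pinelis, 2006), and one of its two instances is equivalent to Gordon's lower bound. Proposition 5 uses a revealed-preference argument in the style of Milgrom and Shannon (1994), with strictness obtained from a first-order condition as in Edlin and Shannon (1998). We prove every step directly and invoke none of these results.

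## 2 Model

We work in Kessler's model with a constant launch threshold, as his propositions do.

### 2.1 Environment

A product team chooses a test volume $N>0$, treated as a real number, and an ambition level $\sigma^2\ge 0$. The true impact $\Delta$ and estimated impact $\hat\Delta$ of each feature satisfy

$$
\Delta\sim\mathcal N(\mu,\sigma^2),\qquad \hat\Delta\mid\Delta\sim\mathcal N\big(\Delta,\tau^2(N)\big). \tag{1}
$$

The sampling variance $\tau^2(N)$ is positive and strictly increasing, so fewer tests are more precise tests. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

Each feature receives a score $S$. Raw scoring (superscript $R$) and posterior-mean scoring (superscript $M$) use

$$
S^R=\hat\Delta,\qquad S^M=E(\Delta\mid\hat\Delta)=\mu+\frac{\sigma^2}{\sigma^2+\tau^2}\,(\hat\Delta-\mu).
$$

The feature launches when $S>\kappa$. Throughout, we assume that

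$$
\kappa>\mu\qquad\text{and}\qquad\kappa\ge 0. \tag{2}
$$

Kessler's hypothesis $\kappa>\mu\ge0$ is a special case.

### 2.2 Product Team's Problem

The team maximizes the expected total score of its launches,

$$
\Pi_P=N\cdot E\big(S\cdot 1(S>\kappa)\big),
$$

subject to $R(N,\sigma^2)\le\bar R$. The resource function $R$ is strictly increasing in each argument. A *raw optimum* maximizes $\Pi_P^R$, and a *posterior-mean optimum* maximizes $\Pi_P^M$.

We call a raw optimum *interior* if $\sigma^2>0$, the resource frontier $R=\bar R$ through it is locally the graph of a differentiable function $N(\sigma^2)$, and $\tau^2$ is differentiable there. This is the regularity under which Kessler differentiates along the frontier. A dot denotes the derivative with respect to $\sigma^2$ along the frontier at such a point. In particular, $\dot\Pi_P^R=0$.

### 2.3 Experience Owner's Problem

The owner receives the true impact of each launch and pays a complexity cost $c_X\ge0$ for it:

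$$
\Pi_E=N\cdot E\big((\Delta-c_X)\cdot 1(S>\kappa)\big).
$$

We evaluate this objective under each scoring rule, and write $G=\Pi_P-\Pi_E$ for the gap between the two parties' payoffs.

## 3 Theoretical Results

We state five results under (1) and (2). The first four keep Kessler's numbering. Appendix A contains the proofs.

**Proposition 1 (The owner prefers fewer tests):** At an interior raw optimum, $\dot\Pi_E^R>0$ and $\dot N<0$. The owner therefore gains from a small move along the frontier toward greater ambition, lower volume, and higher precision.

Such a move has no first-order effect on the team's payoff. It does reduce the share of that payoff that comes from sampling error, and it reduces complexity costs per unit of that payoff. Both changes benefit the owner.

**Proposition 2 (Cheap tests crowd out ambition):** Let $R(N,\sigma^2)=\gamma N+R_\sigma(\sigma^2)$ with $\gamma>0$. Let $R_\sigma$ be continuous and strictly increasing, with $R_\sigma(0)=0$ and $R_\sigma(\bar x)=\bar R$ for some $\bar x\in(0,\infty)$, and let $\tau^2(N)\to\infty$ as $N\to\infty$. Then, as $\gamma\to0$, any raw optima $(\tilde N,\tilde\sigma^2)$ satisfy $\gamma\tilde N\to\bar R$, $\tilde\sigma^2\to0$, and $\tau^2(\tilde N)\to\infty$.

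When tests are very noisy, an affordable amount of ambition barely changes the reward per test. The team then spends almost its whole budget on volume.

**Proposition 3 (Shrinkage narrows the gap):** At every allocation, $G^M<G^R$. If $c_X=0$, then $G^M=0$.

Posterior-mean scoring pays the team the expected true impact of its launches. Only the complexity cost then separates the two objectives.

**Proposition 4 (Shrinkage redirects the team):** At an interior raw optimum, $\dot\Pi_P^M>0$ and $\dot N<0$. A team facing posterior-mean scoring therefore gains from a small move along the frontier toward greater ambition, lower volume, and higher precision.

The posterior mean is less dispersed than the raw score, and the move raises its dispersion faster. Because the reward per test is log-concave in dispersion, each unit of added dispersion is also worth proportionally more. A move that breaks even under raw scoring is thus profitable under posterior-mean scoring.

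Proposition 4 alone does not say where the team ends up, because its objective may have several peaks. Our last result does.

**Proposition 5 (Global comparison of scoring rules):** Let $(N_R,\sigma_R^2)$ be any interior raw optimum and $(N_M,\sigma_M^2)$ any posterior-mean optimum. Then $N_M<N_R$, $\tau^2(N_M)<\tau^2(N_R)$, and $\sigma_M^2>\sigma_R^2$.

This comparison requires neither uniqueness of the optima nor convexity of the budget set.

## 4 Limitations

Our analysis keeps the main restrictions of the original model. First, impacts and errors are normal, and Lemma 2 uses the form of the normal density. Second, the threshold is constant and is the same under both scoring rules. We do not cover significance thresholds that move with $\tau$, or an owner who reoptimizes $\kappa$. Third, our argument needs $\kappa\ge0$. If $\mu<\kappa<0$, the reward per test is negative and decreasing at low levels of dispersion. Finally, our results are theoretical and do not reassess Kessler's empirical evidence.

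## References

Anderson, Glen, Mavina Vamanamurthy, and Matti Vuorinen, "Monotonicity Rules in Calculus," *American Mathematical Monthly*, 2006, 113 (9), 805–816.

Azevedo, Eduardo M., David Mao, José Luis Montiel Olea, and Amilcar Velez, "The A/B Testing Problem with Gaussian Priors," *Journal of Economic Theory*, 2023, 105646.

Edlin, Aaron S. and Chris Shannon, "Strict Monotonicity in Comparative Statics," *Journal of Economic Theory*, 1998, 81 (1), 201–219.

Ghosh, Sourobh and Dmitry Taubinsky, "Increasing Profits by Inducing Greater Risk-Taking in Project Selection," Amazon Working Paper, 2025. As cited in Kessler (2026).

Gordon, Robert D., "Values of Mills' Ratio of Area to Bounding Ordinate and of the Normal Probability Integral for Large Values of the Argument," *Annals of Mathematical Statistics*, 1941, 12 (3), 364–366.

Kessler, Ryan, "Rewarding Noise: Incentives in Decentralized A/B Testing," arXiv:2610.19512, 2026.

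Liu, Chang, Haoyu Liu, Nian Si, and Zeyu Zheng, "False Positives and Innovation Incentives: Contracting for Noisy Experimentation," arXiv:2611.33916, 2026.

Milgrom, Paul and Chris Shannon, "Monotone Comparative Statics," *Econometrica*, 1994, 62 (1), 157–180.

Pinelis, Iosif, "On L'Hospital-Type Rules for Monotonicity," *Journal of Inequalities in Pure and Applied Mathematics*, 2006, 7 (2), Article 40.

Soumalias, Ermis, Richard Mudd, and Abbas Zaidi, "Incentive Alignment in Online Experimentation," arXiv:2610.05922, 2026.

## A Appendix: Proof of Claims

For an allocation $(N,\sigma^2)$, let

$$
t=\tau^2(N),\qquad \nu=\sqrt{\sigma^2+t},\qquad b=t/\nu,
$$

so that $b>0$ and $\nu-b=\sigma^2/\nu\ge0$. Let $d=\kappa-\mu>0$, and for $v>0$ define

$$
p(v)=\Phi(-d/v),\qquad q(v)=\phi(d/v),\qquad f(v)=\mu\,p(v)+v\,q(v).
$$

All three functions extend continuously to $v=0$ with value zero.

**Lemma 1 (Payoffs):**

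$$
\begin{aligned}
\Pi_P^R&=Nf(\nu), & G^R&=N\big(c_X\,p(\nu)+b\,q(\nu)\big),\\
\Pi_P^M&=Nf(\nu-b),\qquad & G^M&=Nc_X\,p(\nu-b).
\end{aligned}
$$

*Proof:* The variable $Z=(\hat\Delta-\mu)/\nu$ is standard normal, and

$$
S^R=\mu+\nu Z,\qquad S^M=\mu+(\nu-b)Z.
$$

For $v\ge0$, the indicator $L=1(\mu+vZ>\kappa)$ has $E(L)=p(v)$ and $E(ZL)=q(v)$. Hence $E\big((\mu+vZ)L\big)=f(v)$, which gives both formulas for $\Pi_P$. Launch decisions depend only on $\hat\Delta$, so we may replace $\Delta$ in $\Pi_E$ by $E(\Delta\mid\hat\Delta)=S^M$. The gap per launch is then $c_X+bZ$ under raw scoring and $c_X$ under posterior-mean scoring. $\square$

**Lemma 2 (Three decreasing ratios):** On $(0,\infty)$, the functions $f$ and $f'$ are positive, $(p/f)'<0$, $(q/f)'<0$, and $\ell=f'/f$ is strictly decreasing.

*Proof:* Differentiating and using $\mu+d=\kappa$ gives

$$
p'=\frac{d}{v^2}\,q,\qquad q'=\frac{d^2}{v^3}\,q,\qquad f'=\Big(1+\frac{\kappa d}{v^2}\Big)q.
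$$

These derivatives are positive by (2), so $f>0$. The ratios

$$
\frac{f'}{p'}=\frac{v^2+\kappa d}{d},\qquad \frac{f'}{q'}=\frac{v\,(v^2+\kappa d)}{d^2}
$$

are strictly increasing. Therefore, for $g=p$ or $g=q$,

$$
f(v)=\int_0^v\frac{f'(u)}{g'(u)}\,g'(u)\,du<\frac{f'(v)}{g'(v)}\,g(v),
$$

which says that $(g/f)'<0$. Finally, $\ell=(1+\kappa d/v^2)\cdot(q/f)$ is the product of a positive nonincreasing function and a positive strictly decreasing one. $\square$

**Lemma 3 (Direction of the move):** At an interior raw optimum, $\dot N<0$, $\dot\nu>0$, and $\dot b<0$.

*Proof:* The first-order condition for $\Pi_P^R=Nf(\nu)$ is

$$
\dot N/N+\ell(\nu)\,\dot\nu=0. \tag{3}
$$

If $\dot N\ge0$, then $\dot t\ge0$ and $2\nu\dot\nu=1+\dot t>0$, so the left side of (3) is positive. Hence $\dot N<0$, and (3) gives $\dot\nu>0$. Since $\dot t\le0$, we also have $\dot b=(\dot t-b\dot\nu)/\nu<0$. $\square$

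**Proposition 1 (The owner prefers fewer tests):** At an interior raw optimum, $\dot\Pi_E^R>0$ and $\dot N<0$.

*Proof:* By Lemma 1,

$$
\frac{\Pi_E^R}{\Pi_P^R}=1-c_X\,\frac{p(\nu)}{f(\nu)}-b\,\frac{q(\nu)}{f(\nu)}.
$$

By Lemmas 2 and 3, the positive quantities $p(\nu)/f(\nu)$, $q(\nu)/f(\nu)$, and $b$ all have negative derivatives along the frontier. The right side therefore has a positive derivative. Since $\Pi_P^R>0$ and $\dot\Pi_P^R=0$, we get $\dot\Pi_E^R>0$. Lemma 3 gives $\dot N<0$. $\square$

**Proposition 2 (Cheap tests crowd out ambition):** Under the stated conditions on $R$ and $\tau^2$, we have $\gamma\tilde N\to\bar R$, $\tilde\sigma^2\to0$, and $\tau^2(\tilde N)\to\infty$ as $\gamma\to0$.

*Proof:* Let $\bar N=\bar R/\gamma$ and $T=\tau^2(\bar N)$. Feasibility gives $\tilde N\le\bar N$ and $\tilde\sigma^2\le\bar x$. Comparing the optimum with the feasible allocation $(\bar N,0)$, and using that $f$ is increasing, yields

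$$
1\ge\frac{\tilde N}{\bar N}\ge\frac{f(\sqrt T)}{f(\sqrt{\bar x+T})}.
$$

The last ratio tends to one, because $T\to\infty$ and $f(v)/v\to\phi(0)$ as $v\to\infty$. Thus $\gamma\tilde N\to\bar R$, and so $\tilde N\to\infty$ and $\tau^2(\tilde N)\to\infty$. Moreover, $R_\sigma(\tilde\sigma^2)\le\bar R-\gamma\tilde N\to0$. As $R_\sigma$ is strictly increasing from $R_\sigma(0)=0$, this forces $\tilde\sigma^2\to0$. $\square$

**Proposition 3 (Shrinkage narrows the gap):** At every allocation $G^M<G^R$, and $G^M=0$ if $c_X=0$.

*Proof:* Since $p$ is increasing and $b\,q(\nu)>0$, Lemma 1 gives

$$
G^M=Nc_X\,p(\nu-b)\le Nc_X\,p(\nu)<G^R.
$$

The first expression vanishes when $c_X=0$. $\square$

**Proposition 4 (Shrinkage redirects the team):** At an interior raw optimum, $\dot\Pi_P^M>0$ and $\dot N<0$.

*Proof:* Since $\sigma^2>0$, we have $\nu-b>0$ and $\Pi_P^M>0$. Lemma 2 gives $\ell(\nu-b)>\ell(\nu)>0$. Lemma 3 gives $\dot\nu-\dot b>\dot\nu>0$ and $\dot N<0$. By Lemma 1 and (3),

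$$
\frac{\dot\Pi_P^M}{\Pi_P^M}=\frac{\dot N}{N}+\ell(\nu-b)\,(\dot\nu-\dot b)>\frac{\dot N}{N}+\ell(\nu)\,\dot\nu=0.\qquad\square
$$

**Proposition 5 (Global comparison of scoring rules):** We have $N_M<N_R$, $\tau^2(N_M)<\tau^2(N_R)$, and $\sigma_M^2>\sigma_R^2$.

*Proof:* Let subscripts $R$ and $M$ mark values at the two allocations. By Proposition 4, the raw optimum does not maximize $\Pi_P^M$, so

$$
\Pi_P^M(N_M,\sigma_M^2)>\Pi_P^M(N_R,\sigma_R^2)>0. \tag{4}
$$

In particular, $\nu_M-b_M>0$.

Suppose that $N_M\ge N_R$. Raw optimality gives $N_Mf(\nu_M)\le N_Rf(\nu_R)$, so $\nu_M\le\nu_R$. Since $t_M\ge t_R$, it follows that $b_M\ge b_R$. Now, whenever $\nu>b$,

$$
\frac{\Pi_P^M}{\Pi_P^R}=\frac{f(\nu-b)}{f(\nu)}=\exp\Big(-\int_0^b\ell(\nu-u)\,du\Big).
$$

Because $\ell$ is positive and decreasing, this ratio increases with $\nu$ and decreases with $b$. Both the ratio and $\Pi_P^R$ are therefore weakly smaller at $(N_M,\sigma_M^2)$ than at $(N_R,\sigma_R^2)$, which contradicts (4). Hence $N_M<N_R$, and so $\tau^2(N_M)<\tau^2(N_R)$.

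By continuity of the frontier at the raw optimum, some $x>\sigma_R^2$ has $N(x)>N_M$. The allocation $(N_M,x)$ is then feasible. At fixed $N$, the quantity $\nu-b=\sigma^2/\sqrt{\sigma^2+t}$ is strictly increasing in $\sigma^2$, and so is $\Pi_P^M$. Optimality of $(N_M,\sigma_M^2)$ thus gives $\sigma_M^2\ge x>\sigma_R^2$. $\square$
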